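# How information-maximizing priors reshape Occam's razor

Claude

*Autonomous unpublished manuscript*

Bayesian model selection penalizes a model for its dimensionality, volume, shape and boundary. These penalties are derived using Jeffreys' prior. A leading alternative is the prior that maximizes the information gained from the $N$ observations actually available. Here we derive Occam's razor for that prior. For smooth, identifiable, compact models with smooth boundary, in any dimension, and for data with a nondegenerate best fit, three of the four penalties are unchanged as $N\to\infty$. The boundary penalty, which grows as $\frac12\log N$ under Jeffreys' prior, becomes a universal constant. The key step is a locality theorem for arbitrary compact models with Gaussian noise, valid at every sample size. We also show that smoothness is needed. When many orthogonal segments meet at a point, the information-maximizing prior avoids that point, and the penalty can be of order $\sqrt N$. The boundary term therefore distinguishes two theories of simplicity whose other penalties agree.

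## Introduction

A decision-maker who averages over the possible configurations of an explanation automatically disfavors flexible explanations. With Jeffreys' prior, this preference separates into geometric terms, known together as the Fisher Information Approximation (FIA; Balasubramanian, 1997). Piasini et al. (2023) added a term for data whose best fit lies on the boundary of a model, and reported that human choices are sensitive to all of the terms.

They left open what becomes of this account under a rival theory of simplicity. That theory replaces Jeffreys' prior with the prior that maximizes the mutual information between the parameters and a sample of the given size (Bernardo, 1979; Mattingly et al., 2018; Abbott & Machta, 2023). This prior solves a global optimization problem, generally has no closed form, and is often discrete. For regular models it converges weakly to Jeffreys' prior (Clarke & Barron, 1994; Scholl, 1998). Weak convergence does not determine the evidence, however. The evidence depends on a region of prior mass $N^{-d/2}$, and for data beyond a boundary it depends on a layer of thickness $1/N$.

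Much more is known for a Gaussian mean on a straight interval. There the optimal prior is discrete (Smith, 1971), its predictive density is nearly flat away from the ends (Zhang, 1994; Firdaus et al., 2026), and near an end it converges to a unique measure on the half-line (Fan et al., 2026). The goal of this work is to obtain the evidence itself, for general models and for data that the model need not have generated.

## Results

### Model selection with a prior that depends on the sample size

Consider a model $p(x|\vartheta)$, $\vartheta\in\Theta$, and a sample $X=(x_1,\dots,x_N)$. An *optimal prior* $\pi_N$ maximizes the mutual information between $\vartheta$ and $X$. The maximum is the *capacity* $\mathcal C_N$. We write
$$q_N(X)=\int p(X|\vartheta)\,\pi_N(d\vartheta)$$
for the evidence under this prior, and $q_N^J(X)$ for the evidence under Jeffreys' prior.

We call a $d$-dimensional model *regular* if it is compact, smooth and identifiable, has a smooth or empty boundary, and satisfies a moment condition (Methods section A.1). Let $g$ be its Fisher metric and $\ell_N(\vartheta)=N^{-1}\log p(X|\vartheta)$. The likelihood, dimensionality and volume terms are
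$$L=-\max_\vartheta\log p(X|\vartheta),\qquad D=\frac d2\log\frac N{2\pi},\qquad V=\log\operatorname{Vol}_g(\Theta).$$

### Three penalties survive, but the boundary penalty does not

Our first result involves one model-independent measure $\mu_+$ on $[0,\infty)$, defined in Methods section A.2. It has an isolated atom at $0$, of mass $w\in(0,\sqrt{2\pi e})$.

**Theorem 1.** *Let the model be regular. Suppose that $\ell_N$ converges in $C^2(\Theta)$, up to additive constants, to a function $\ell$ with a unique maximizer $\vartheta_*$.*

**(a)** *If $\vartheta_*$ is interior and $h=-\nabla^2\ell(\vartheta_*)$ is positive definite, then both $-\log q_N$ and $-\log q_N^J$ equal*
$$L+D+V+\tfrac12\log\frac{\det h}{\det g}+o(1).$$

**(b)** *Suppose that $\vartheta_*\in\partial\Theta$, that $\nabla\ell(\vartheta_*)\ne0$, and that the Hessian $h_\partial$ of $-\ell|_{\partial\Theta}$ at $\vartheta_*$ is positive definite. Put $R_\partial=\frac12\log(\det h_\partial/\det g_\partial)$, where $g_\partial$ is the induced metric, with $R_\partial=0$ if $d=1$. Then*
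$$-\log q_N^J=L+D+V+R_\partial+\log\big(\sqrt{2\pi N}\,\|\nabla\ell(\vartheta_*)\|_g\big)+o(1),$$
$$\boxed{-\log q_N=L+D+V+R_\partial+\log\frac{\sqrt{2\pi}}{w}+o(1).}$$

**(c)** *Suppose that $\vartheta_*\in\partial\Theta$, that $\nabla\ell(\vartheta_*)=0$, and that $h$ is positive definite. Let $\vartheta_N$ maximize $\ell_N$ on $\partial\Theta$. Suppose that $\sqrt N$ times the outward unit normal derivative of $\ell_N$ at $\vartheta_N$ tends to $a\in\mathbb R$. Put $b=1/(h^{-1})_{dd}$, in a $g$-orthonormal basis whose last vector is normal to the boundary. Then*
$$\frac{q_N}{q_N^J}\longrightarrow\frac{\int e^{-at-bt^2/2}\,\mu_+(dt)}{\int_0^\infty e^{-at-bt^2/2}\,dt}.$$

The formulas for $q_N^J$ are those of the FIA, with the shape and boundary terms regrouped to allow a curved boundary. The formulas for $q_N$ are the new content. In case (b), Jeffreys' penalty grows both with the sample size and with the strength of the pull toward the boundary. The optimal prior removes both dependences, because it places a sheet of mass exactly on $\partial\Theta$. Case (c) describes the crossover, in which the sheet and the layer behind it both contribute.

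The same mechanism gives a bound that needs no assumption about the maximum.

**Corollary.** *For a regular model and each $M$, there is a constant $C$ such that, for all large $N$,*
$$-\log q_N(X)\le L+\mathcal C_N+C$$
*for every sample whose $\ell_N$ has second derivatives bounded by $M$ in a fixed atlas.*

For regular models on a finite alphabet, this covers every sequence. No predictor has worst-case regret below $\mathcal C_N$. The optimal prior, which is designed for average performance, is therefore within a constant of the minimax regret for individual sequences (Shtarkov, 1987). Jeffreys' prior misses it by $\frac12\log N$ whenever case (b) can occur.

### With Gaussian noise, capacity is the only nonlocal term

The next result requires neither smoothness nor a large sample. Let $x_i\sim\mathcal N(\vartheta,\sigma^2I)$, with $\vartheta$ in an arbitrary nonempty compact set $K\subset\mathbb R^n$. Let $\bar x$ be the sample mean. We measure lengths in *noise widths* $\sigma/\sqrt N$, and let $\Delta$ be the distance from $\bar x$ to $K$ in these units. Define $\Lambda_K$ by
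$$-\log q_N(X)=L+\mathcal C_N+\Lambda_K(\bar x).$$

**Theorem 2.** *There are constants $c,C>0$, depending only on $n$, such that for all $K$, $N$ and $\bar x$:*

**(a)** $-C-n\log(1+\Delta)\le\Lambda_K(\bar x)\le C(1+\Delta)$.

**(b)** *If two models $K,K'$ coincide within $\rho>\Delta$ noise widths of $\bar x$, then*
$$|\Lambda_K(\bar x)-\Lambda_{K'}(\bar x)|\le C\exp\big(\Delta^2-c\rho^{1/(n+4)}\big).$$

Thus the distant parts of a model affect its evidence, up to this error, through the single number $\mathcal C_N$. Capacity plays the role that dimensionality and volume play in the FIA.

### At a singular point the penalty can be much larger

For a fixed mean outside the model, Theorem 2(a) allows a penalty of order $\sqrt N$. This order is attained. Consider the model in which one of $m$ features is present, with unknown strength:
$$K_m=\{te_i:0\le t\le1,\ 1\le i\le m\}\subset\mathbb R^m,\qquad\sigma=1.$$

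**Theorem 3.** *If $m$ is sufficiently large and $N\ge5\log m$, the optimal prior on $K_m$ has no mass within distance $\sqrt{(\log m)/N}$ of the origin. If every coordinate of $\bar x$ is at most $-\beta<0$, then*
$$-\log q_N(X)\ge L+\beta\sqrt{N\log m}.$$
*For fixed $m$ and such a fixed $\bar x$, the uniform prior on $K_m$ gives $-\log q_N^J(X)=L+\log N+O(1)$.*

The origin is the simplest explanation in this model, namely that no feature is present. Maximizing information excludes it.

### The two priors disagree on the boundary task

Piasini et al. (2023) compared the segments $[-\frac12,\frac12]\times\{0\}$ and $\{0\}\times[1,2]$, with $\sigma=1$ and $N=10$. Here the optimal prior is known exactly. Each segment has a half-length of $\sqrt{10}/2\approx1.58$ noise widths. This is below the threshold, about $1.665$, up to which the optimal prior consists of equal masses at the two endpoints (Sharma & Shamai, 2010).

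At $\bar x=(0,\frac12)$ the two maximum likelihoods are equal. The ratios of evidence to maximum likelihood are:

| Prior | Horizontal segment | Vertical segment |
|---|---|---|
| Jeffreys | $\int_{-1/2}^{1/2}e^{-5t^2}dt\approx0.70$ | $\int_0^1e^{-5t-5t^2}dt\approx0.16$ |
| Optimal | $e^{-5/4}\approx0.29$ | $\frac12(1+e^{-10})\approx0.50$ |

The two observers choose opposite models. The reported human boundary sensitivity, $1.12\pm0.10$, has the sign predicted by Jeffreys' prior. We have not reanalyzed the behavioral data.

## Discussion

This work makes three contributions. The first is an answer to the question left by Piasini et al. (2023). For regular models and large samples, the dimensionality, volume and shape terms cannot distinguish the two priors, but the boundary term can. An experiment that varies the number of observations would separate them further, because only one of the two boundary penalties grows with $N$. The result also bears on universal coding. Takeuchi and Barron (1998) and Xie and Barron (2000) modified Jeffreys' prior near the boundary to attain the minimax regret up to $o(1)$. Our corollary shows that, within its scope, maximizing information makes such a repair automatically, with a bounded loss.

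The second contribution is locality. The closest earlier results that we know are the interior flatness estimates and the half-line limit for the scalar Gaussian channel (Zhang, 1994; Firdaus et al., 2026; Fan et al., 2026). Our $\mu_+$ is that half-line limit, up to normalization. Lemma 2 below compares the optimal priors of two arbitrary sets in any dimension, and this is what allows us to pass to general models.

The third contribution is a qualification of the idea that maximizing information selects simple explanations (Mattingly et al., 2018). It favors smooth boundaries, but it can reject a singular point far more strongly than Jeffreys' prior does.

Several questions remain. Theorem 1 does not treat corners, and we do not know which convex corners carry an atom. We have not determined the sign of $\log(\sqrt{2\pi}/w)$. The constants in Theorem 2 depend on the ambient dimension, so the theorem does not describe the limit of many poorly resolved parameters. We do not expect its exponent to be sharp.

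## Appendix A: Methods

**Sketch of the derivation.** We multiply the optimal prior by $e^{\mathcal C_N}$ and magnify it by $\sqrt N$. Its optimality conditions then converge to a Gaussian problem on the whole space or on a half-space. A locality estimate shows that this problem has only one solution. A strict inequality at the boundary locates the sheet of mass exactly, and Laplace's method gives the penalties.

### A.1 Set-up and hypotheses

A model is *regular* if the following conditions hold.

1. $\Theta$ is a compact connected smooth $d$-manifold with smooth or empty boundary, and $d\ge1$.
2. The densities are positive and $\log p(x|\vartheta)$ is $C^3$ in $\vartheta$. In a fixed finite atlas of balls and half-balls, its derivatives of orders one to three are bounded by a function $G(x)\ge1$ with $\int G(x)^4\sup_\vartheta p(x|\vartheta)\,dx<\infty$. Here $dx$ is the dominating measure.
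3. Distinct parameters give distinct distributions, and $g$ is positive definite.

Examples include Gaussian means on smooth compact connected submanifolds, such as segments and circular arcs. They also include such submanifolds of the interior of the natural parameter space of a minimal exponential family. The $C^2$ convergence in Theorem 1 holds almost surely for independent samples from any distribution under which $G$ is integrable.

Under these conditions, $\vartheta\mapsto\sqrt{p(\cdot|\vartheta)}$ is a $C^1$ embedding into $L^2$. Hellinger distance is therefore comparable to the Riemannian distance. Also,
$$\mathrm{KL}(P_\vartheta\|P_{\vartheta'})\le C\operatorname{dist}(\vartheta,\vartheta')^2,\qquad\Big|\log\frac{p(x|\vartheta)}{p(x|\vartheta')}\Big|\le CG(x).$$

For both regular and compact Gaussian models, the mutual information is weakly continuous in the prior, so an optimal prior exists. We use the standard optimality conditions (Kemperman, 1974; Haussler, 1997). The mixture $q_N$ is unique, and
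$$\mathrm{KL}(P_\vartheta^N\|q_N)\le\mathcal C_N\ \text{ for all }\vartheta,\qquad\text{with equality on }\operatorname{supp}\pi_N.\tag{A1}$$
Equality holds almost everywhere, and extends to the support by continuity.

Below, $\mathbb B(y,r)$ is a ball, $Z$ is a standard normal vector, and $\varphi$ is its density. The constants $c,C$ may change from line to line.

### A.2 Equilibria and locality

In this section constants depend only on $n$. Let $H\subset\mathbb R^n$ be closed and nonempty. An *equilibrium* of $H$ is a nonzero positive measure $\mu$ on $H$, with $\sup_y\mu(\mathbb B(y,1))<\infty$, such that the functions
$$p=\varphi*\mu,\qquad u=\varphi*\log p$$
satisfy $u\ge0$ on $H$ and $u=0$ on $\operatorname{supp}\mu$.

#### A.2.1 Preliminaries

**Lemma 1.** *Every equilibrium satisfies $\mu(\mathbb B(y,1))\le C$ for all $y$, and $\mu(\mathbb B(\theta,C))\ge c$ for all $\theta\in H$. Consequently $p$ and $|\nabla p|$ are at most $C$, and, with $\Delta=\operatorname{dist}(y,H)$,*
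$$c\,e^{-(\Delta+C)^2/2}\le p(y)\le C(1+\Delta)^ne^{-\Delta^2/2}.$$

*Proof.* For $\theta\in\operatorname{supp}\mu$, restrict $\mu$ to $\mathbb B(\theta,2)$ and apply Jensen's inequality:
$$0=u(\theta)\ge\log\mu(\mathbb B(\theta,2))-\tfrac n2\log(2\pi e)-2.$$
This gives the first bound. For $\theta\in H$, Jensen's inequality also gives $1\le e^{u(\theta)}\le(\varphi*\varphi*\mu)(\theta)$. By the first bound, mass outside a sufficiently large ball contributes at most $\frac12$ to the right side. This gives the second bound. The remaining statements follow by summing over unit balls. ∎

#### A.2.2 Comparing two models

**Lemma 2.** *Let $\mu_1,\mu_2$ be equilibria of sets $H_1,H_2$ that coincide in $\mathbb B(y_0,\rho)$. Then*
$$|p_1(y_0)-p_2(y_0)|\le C\exp(-c\rho^{1/(n+4)}).$$
*In particular, a closed set has at most one equilibrium.*

The proof is a cutoff-and-absorb argument of Caccioppoli type. The idea of controlling derivatives of Gaussian mixtures by Hellinger distance, with logarithmic losses, appears in Jiang and Zhang (2009).

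*Proof.* Take $y_0=0$. By Lemma 1 we may assume that $\rho$ is large and that the sets meet $\mathbb B(0,\rho)$. Define $k$ and $s$ by $s=k^{2n+7}$ and $\rho=8ks$, so that $k^2\asymp\rho^{1/(n+4)}$. We call a quantity *negligible* if it is $O(e^{-k^2/2})$. Put
$$\nu=\mu_1-\mu_2,\quad P=p_1+p_2,\quad\lambda=\log\frac{p_1}{p_2},\quad f=\frac{p_1-p_2}P=\tanh\frac\lambda2,\quad\chi(y)=e^{-|y|^2/2s^2}.$$
By Lemma 1, $|\lambda(y)|\le C(\rho^2+|y|^2)$. The same bound holds for $u_1-u_2=\varphi*\lambda$.

*Step 1: a sign inequality.* Inside $\mathbb B(0,\rho)$, we have $u_1-u_2\le0$ on $\operatorname{supp}\mu_1$ and $u_1-u_2\ge0$ on $\operatorname{supp}\mu_2$. The Gaussian factor $\chi$ makes the contribution from outside this ball negligible. Hence
$$\int\lambda\cdot\big(\varphi*(\chi\nu)\big)\,dy=\int\chi\,(u_1-u_2)\,d\nu\le\text{negligible}.\tag{A2}$$

*Step 2: restriction to a good set.* Let $\Omega=\{y:|y|\le\rho/2,\ P(y)\ge e^{-k^2}\}$. The integrals of $|\lambda|\,|\varphi*(\chi\nu)|$ and of $\chi P$ outside $\Omega$ are negligible. For $|y|\le\rho/2$, this follows from $|\varphi*(\chi\nu)|\le P$. For $|y|>\rho/2$, it follows from
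$$|\varphi*(\chi\nu)|(y)\le C\chi(y/2)+Ce^{-|y|^2/16}.$$

A point of $\Omega$ lies within $Ck$ of $H_1\cup H_2$, and therefore within $Ck$ of both sets. Lemma 1 then gives $|\lambda|\le Ck^2$ on $\Omega$. Since $t/(1+t)\le\tanh t\le t$ for $t\ge0$,
$$\lambda f\ge2f^2,\qquad|\lambda|\le Ck^2|f|\qquad\text{on }\Omega.\tag{A3}$$

*Step 3: an interpolation estimate.* Fix $y\in\Omega$ and define the entire function
$$F(\zeta)=\frac1{P(y)}\int e^{\zeta\cdot(\theta-y)}\varphi(y-\theta)\,\nu(d\theta),\qquad\zeta\in\mathbb C^n.$$
For real $\xi$, let $e^{\Psi(\xi)}$ be the same expression with $\mu_1+\mu_2$ in place of $\nu$. Completing the square gives
$$e^{\Psi(\xi)}=e^{|\xi|^2/2}\frac{P(y+\xi)}{P(y)},\qquad F(\xi)=e^{\Psi(\xi)}f(y+\xi),\qquad|F(\zeta)|\le e^{\Psi(\operatorname{Re}\zeta)}.$$
The function $\Psi$ is convex, vanishes at $0$, and is at most $Ck^2$ on $|\xi|\le k$. Therefore $|\Psi(\xi)|\le Ck|\xi|$ there. In particular, $P(y+\xi)\asymp P(y)$ on the cube $I=[-1/k,1/k]^n$.

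Let $A(y)$ be the root mean square of $f(y+\xi)$ over $\xi\in I$. Let $T$ be the Taylor polynomial of $F$ of degree $r=\lceil k^2\rceil$. Cauchy's estimates on $|\zeta|\le k$ give, for $|\zeta|\le\sqrt n/k$,
$$|F-T|\le e^{Ck^2}\sum_{j>r}(\sqrt n/k^2)^j\le e^{-k^2}.$$
So the root mean square of $T$ on $I$ is at most $CA(y)+e^{-k^2}$.

Now expand $T$ in products of Legendre polynomials on $I$. The Legendre polynomial of degree $j$ has modulus at most $e^{j|z|}$ at $z\in\mathbb C$, and $\sum_{j\le r}(2j+1)=(r+1)^2$. The Cauchy–Schwarz inequality therefore gives
$$|T(\zeta)|\le Cr^n\big(A(y)+e^{-k^2}\big)\qquad\text{for }|\zeta|\le\frac1{rk}.$$
By the Schwarz lemma, on the same ball,
$$|F(\zeta)-f(y)|\le Ck^{2n+3}|\zeta|\big(A(y)+e^{-k^2}\big)+e^{-k^2}.\tag{A4}$$

*Step 4: absorption.* Set $\zeta=-y/s^2+iZ/s$. Then $\chi(\theta)=\chi(y)\,\mathbb E\,e^{\zeta\cdot(\theta-y)}$, so
$$\varphi*(\chi\nu)(y)=\chi(y)P(y)\,\mathbb EF(\zeta).$$
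If $|Z|\le4k$, then $|\zeta|\le8k^{-2n-6}$ and (A4) applies. The complementary event has probability at most $Ce^{-k^2}$. On that event $|F(\zeta)|\le C$, because $|\operatorname{Re}\zeta|\le1/k$. Thus
$$|\mathbb EF(\zeta)-f(y)|\le Ck^{-3}A(y)+Ce^{-k^2}.$$

Let $\mathcal E=\int\chi Pf^2\,dy$. Combining the last bound with (A2), (A3) and Step 2 gives
$$2\mathcal E\le\frac Ck\int_\Omega\chi P|f|A\,dy+\text{negligible}.$$
For $y\in\Omega$, the weight $\chi P$ varies by a bounded factor on $y+I$. Hence $\int_\Omega\chi PA^2\le C\mathcal E$, and the first term on the right is at most $C\mathcal E/k$. For large $k$ we conclude that $\mathcal E$ is negligible.

Finally, $P\le C$ gives $\int_{\mathbb B(0,1)}(p_1-p_2)^2\le C\mathcal E$. Since $p_1-p_2$ is bounded and $C$-Lipschitz,
$$|p_1(0)-p_2(0)|\le C\mathcal E^{1/(n+2)}\le Ce^{-ck^2}.$$
If $H_1=H_2$, letting $\rho\to\infty$ gives $p_1=p_2$ everywhere. Gaussian convolution is injective on tempered measures, so $\mu_1=\mu_2$. ∎

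#### A.2.3 Proof of Theorem 2

Rescale by $\sqrt N/\sigma$, and let $H$ and $y$ be the images of $K$ and $\bar x$. Let $\mu$ be the image of $(2\pi e)^{n/2}e^{\mathcal C_N}\pi_N$. The sample mean is sufficient, so $u(\theta)=\mathcal C_N-\mathrm{KL}(P_\vartheta^N\|q_N)$. By (A1), $\mu$ is an equilibrium of $H$. Dividing the evidence by the maximum likelihood gives
$$\Lambda_K(\bar x)=\frac n2-\frac{\Delta^2}2-\log p(y).$$
Part (a) is now Lemma 1. For part (b), the two models have the same $\Delta$. Apply Lemma 2, the inequality $|\log p_1-\log p_2|\le|p_1-p_2|/\min(p_1,p_2)$, and the lower bound in Lemma 1. ∎

#### A.2.4 The half-line

Each interval $[0,A]$ has an equilibrium, by the preceding argument. By Lemma 1, a subsequence converges vaguely as $A\to\infty$, and the functions $u$ converge locally uniformly. The limit is an equilibrium of $[0,\infty)$, and it is unique by Lemma 2. We denote it by $\mu_+$, with associated function $u_+$.

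**Lemma 3.** *There is $\varepsilon>0$ such that $u_+'>0$ on $[0,\varepsilon]$. The measure $\mu_+$ has no mass in $(0,\varepsilon]$, and it has an atom at $0$ of mass $w\in(0,\sqrt{2\pi e})$.*

*Proof.* Let $t_0=\min\operatorname{supp}\mu_+$, and let $\hat\theta(y)$ be the posterior mean under $\mu_+$. Since $(\log p)'(y)=\hat\theta(y)-y$,
$$u_+'(t)=\mathbb E\,\hat\theta(t+Z)-t.$$
The support is unbounded by Lemma 1, so $\hat\theta>t_0$ everywhere and $u_+'(t_0)>0$. If $t_0>0$, then $u_+$ is negative just to the left of $t_0$, which is impossible. Hence $t_0=0$ and $u_+'>0$ on some $[0,\varepsilon]$.

It follows that $u_+>0$ on $(0,\varepsilon]$, so $0$ is an isolated point of the support. Finally, $p>w\varphi$ gives $0=u_+(0)>\log w-\frac12\log(2\pi e)$. ∎

By direct substitution and uniqueness, the equilibrium of $\mathbb R^d$ is Lebesgue measure. The equilibrium of the half-space $\{z=(z',z_d):z_d\ge0\}$ is $dz'\otimes\mu_+(dz_d)$, and its function $u$ is $u_+(z_d)$.

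### A.3 The optimal prior of a regular model

Constants may now depend on the model. Set
$$\mu_N=(2\pi e)^{d/2}e^{\mathcal C_N}\pi_N.$$
Let $\vartheta_N\to\vartheta_*$, where either $\vartheta_*$ is interior or every $\vartheta_N$ lies on the boundary. Choose a chart with $g(\vartheta_*)=I$, in which the boundary, if present, is $\{\vartheta_d=0\}$ and $\Theta$ lies above it. We use the magnified coordinate $z=\sqrt N(\vartheta-\vartheta_N)$.

**Proposition 4.** *The following hold, also along subsequences of $N$.*

1. *Every ball of radius $1/\sqrt N$ has $\mu_N$-mass at most $C$. For some fixed $r_0$, every ball of radius $r_0/\sqrt N$ has mass at least $\frac14$.*
2. *In the coordinate $z$, $\mu_N$ converges vaguely to Lebesgue measure in the interior case, and to $dz'\otimes\mu_+$ in the boundary case.*
3. *In the boundary case, for each $r$ and all large $N$, $\mu_N$ has no mass in $\{|z'|\le r,\ 0<z_d\le\varepsilon\}$. Its restriction to $\{z_d=0\}$ converges vaguely to $w\,dz'$.*
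4. *$\mu_N(\Theta)=(1+o(1))N^{d/2}\operatorname{Vol}_g(\Theta)$.*

Part 4 recovers the capacity formula of Clarke and Barron (1994).

*Proof.* Define
$$T_N(\vartheta)=\int\frac{p(X|\vartheta')}{p(X|\vartheta)}\,\mu_N(d\vartheta'),\qquad u_N(\vartheta)=\mathbb E_\vartheta\log T_N(\vartheta)-\frac d2\log(2\pi e).$$
Then $u_N=\mathcal C_N-\mathrm{KL}(P_\vartheta^N\|q_N)$. By (A1), $u_N\ge0$, with equality on the support.

*Step 1: upper mass bound.* At a support point, restrict the integral to a ball $\mathbb B$ of radius $2/\sqrt N$. Jensen's inequality and the quadratic bound on KL give $0=u_N\ge\log\mu_N(\mathbb B)-C$.

*Step 2: tails.* Let $T_N^{>r}$ be the contribution from $\operatorname{dist}(\vartheta,\vartheta')\ge r/\sqrt N$. We claim that, for all $r\ge0$,
$$\mathbb E_\vartheta\sqrt{T_N^{>r}}\le Ce^{-cr^2}.\tag{A5}$$
We follow Le Cam's (1973) convex-hull argument. Partition $\Theta$ into cells of diameter at most $1/\sqrt N$, with at most $C(1+j)^d$ cells within distance $j/\sqrt N$ of any point. Each cell has mass at most $C$.

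Consider a normalized mixture over part of a cell at distance $j/\sqrt N$ from $\vartheta$. Its successive predictive distributions are themselves mixtures over that cell. Hellinger balls are convex. So, for $j$ above a constant, each predictive distribution has Hellinger affinity at most $1-cj^2/N$ with $P_\vartheta$. Conditioning successively, the $N$-sample affinity is at most $e^{-cj^2}$. For smaller $j$ it is at most $1$. Subadditivity of the square root, summed over cells, proves (A5).

*Step 3: lower mass bound.* Jensen's inequality and $u_N\ge0$ give
$$1\le\mathbb E_\vartheta\sqrt{T_N}\le\mu_N\big(\mathbb B(\vartheta,r/\sqrt N)\big)^{1/2}+Ce^{-cr^2}.$$
Choosing $r=r_0$ large completes part 1.

*Step 4: uniform integrability.* Let $S=N^{-1/2}\sum_i\nabla\log p(x_i|\vartheta)$ and $\bar G=N^{-1}\sum_iG(x_i)$. Under $P_\vartheta^N$, both are bounded in $L^4$, uniformly in $N$ and $\vartheta$. For $\vartheta'=\vartheta+v/\sqrt N$,
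$$\log\frac{p(X|\vartheta')}{p(X|\vartheta)}=v\cdot S+\tfrac12v^\top\nabla^2\ell_N(\vartheta)v+O\big(|v|^3\bar G/\sqrt N\big).\tag{A6}$$
Jensen's inequality on the ball from Step 3 gives $\log T_N\ge-C(1+|S|+\bar G)$. Also $(\log^+T_N)^4\le C\sqrt{T_N}$. Thus $\log T_N$ is bounded in $L^4$.

The envelope condition permits differentiation under the integral. Since the score has mean zero,
$$\nabla_zu_N=\mathbb E_\vartheta[S\log T_N].\tag{A7}$$

*Step 5: the limit.* By part 1, every subsequence has a further subsequence on which the magnified $\mu_N$ converge vaguely. The limit $\mu$ is nonzero and has bounded mass on unit balls. It is supported on $H$, which is either $\mathbb R^d$ or the half-space.

Take any $z_N\to z$ in $H$, and sample at the parameter with coordinate $z_N$. Then $S$ converges in law to $Z$, and $\nabla^2\ell_N\to-I$ in probability. We use (A6) on bounded sets and (A5) outside them. With $p=\varphi*\mu$, this gives
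$$(S,T_N)\Rightarrow\Big(Z,\ \int e^{(v-z)\cdot Z-|v-z|^2/2}\mu(dv)\Big)=\Big(Z,\ \frac{p(z+Z)}{\varphi(Z)}\Big).$$
By Step 4 and (A7),
$$u_N(z_N)\to u(z),\qquad\nabla_zu_N(z_N)\to\mathbb E[Z\log p(z+Z)]=\nabla u(z),$$
where $u=\varphi*\log p$. The sequence $z_N$ was arbitrary, so both convergences are locally uniform.

It follows that $u\ge0$ on $H$. Every point of $\operatorname{supp}\mu$ is a limit of support points of $\mu_N$, so $u$ vanishes there. Hence $\mu$ is an equilibrium. Lemma 2 identifies it, which proves part 2.

*Step 6: the sheet.* In the boundary case, Lemma 3 and the convergence of gradients give $\partial u_N/\partial z_d>0$ on $\{|z'|\le r,\ 0\le z_d\le\varepsilon\}$ for large $N$. Since $u_N\ge0$ at $z_d=0$, we have $u_N>0$ on the rest of this set, which therefore contains no support point. Applying part 2 to test functions supported in $z_d<\varepsilon$ proves part 3.

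*Step 7: total mass.* Take a continuous, compactly supported $\psi\ge0$ with $\int_{\mathbb R^d}\psi(|z|)\,dz=1$. The functions
$$\vartheta\mapsto\int\psi\big(\sqrt N\operatorname{dist}(\vartheta,\vartheta')\big)\,\mu_N(d\vartheta')$$
are uniformly bounded, and they tend to $1$ at every interior point. Their Riemannian integrals therefore tend to $\operatorname{Vol}_g(\Theta)$.

By Fubini's theorem, these integrals also equal $(1+o(1))N^{-d/2}\mu_N(\Theta)+O(N^{-1/2})$. The last term comes from a boundary strip of width $O(N^{-1/2})$, whose mass is $O(N^{(d-1)/2})$ by part 1. This proves part 4. ∎

### A.4 Computing the penalties

#### A.4.1 Proof of Theorem 1

By Proposition 4(4),
$$q_N(X)=\frac{1+o(1)}{N^{d/2}\operatorname{Vol}_g(\Theta)}\int e^{N\ell_N}\,d\mu_N.\tag{A8}$$
The same formula holds for $q_N^J$, with $\mu_N$ replaced by $N^{d/2}$ times Riemannian volume. In the coordinate $z$, that measure converges to Lebesgue measure on $H$.

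Outside any fixed neighborhood of $\vartheta_*$, the integrand is exponentially smaller than its maximum, and the total mass is polynomial in $N$. We may therefore work in one chart. Write
$$E_N(z)=N\big[\ell_N(\vartheta_N+z/\sqrt N)-\ell_N(\vartheta_N)\big].$$

**(a)** Take $\vartheta_N$ to be the maximum-likelihood point. Then $E_N(z)\to-\frac12z^\top hz$ locally uniformly, and $E_N(z)\le-c|z|^2$. Proposition 4(1) controls the tails. By Proposition 4(2),
$$\int e^{E_N}d\mu_N\to(2\pi)^{d/2}(\det h)^{-1/2}.$$
The limit for Jeffreys' prior is the same. Substituting into (A8) proves (a).

**(b)** Again take $\vartheta_N$ to be the maximum-likelihood point. It lies on the boundary for large $N$, because the gradient does not vanish near $\vartheta_*$. In a small enough chart,
$$E_N(z)\le-c|z'|^2-c\sqrt N\,z_d.$$
The region $|z'|>r$ contributes $O(e^{-cr^2})$. By Proposition 4(3), the region $|z'|\le r$, $z_d>0$ contributes $O(e^{-c\varepsilon\sqrt N})$. On the boundary, $E_N\to-\frac12z'^\top h_\partial z'$. Letting $N\to\infty$ and then $r\to\infty$ gives
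$$\int e^{E_N}d\mu_N\to w\,(2\pi)^{(d-1)/2}(\det h_\partial)^{-1/2}.$$
For Jeffreys' prior, substitute $z_d=t/\sqrt N$. The factor $w$ is then replaced by
$$N^{-1/2}\int_0^\infty e^{-t\|\nabla\ell(\vartheta_*)\|_g}\,dt=\frac1{\sqrt N\,\|\nabla\ell(\vartheta_*)\|_g}.$$
Substituting into (A8) proves (b).

**(c)** With $\vartheta_N$ as in the statement, $E_N(z)\to-az_d-\frac12z^\top hz$ locally uniformly, and $E_N(z)\le C|z|-c|z|^2$. The two limiting measures are $dz'\otimes\mu_+$ and $dz'\otimes dz_d$. Integrating over $z'$ leaves the same constant times $e^{-az_d-bz_d^2/2}$ in both cases, since $b$ is the Schur complement of the tangential block of $h$. ∎

#### A.4.2 Proof of the corollary

For all large $N$, every ball of radius $1/\sqrt N$ centered on $\partial\Theta$ carries $\mu_N$-mass at least $c$ on $\partial\Theta$ itself. Otherwise a convergent subsequence of centers would contradict Proposition 4(3).

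If the maximum-likelihood point lies on the boundary, the tangential gradient of $\ell_N$ vanishes there. The likelihood is then at least $e^{-L-CM}$ on this boundary patch. If the point is interior, the whole gradient vanishes. The same likelihood bound then holds on the ball of radius $r_0/\sqrt N$, which has mass at least $\frac14$. In both cases $q_N(X)\ge c\,e^{-\mathcal C_N-L-CM}$. ∎

### A.5 Proof of Theorem 3

Magnify the segments by $\sqrt N$. The optimal prior is unique, because its Gaussian mixture is unique. It is therefore invariant under permutations of the segments. So $e^{\mathcal C_N}\pi_N$ is a sum of $m$ copies of one measure $\omega$ on $[0,\sqrt N]$, with any atom at the origin shared equally.

Condition (A1) says that the function
$$u(\theta)=\mathbb E\log\sum_{i=1}^m\int e^{(ae_i-\theta)\cdot Z-|ae_i-\theta|^2/2}\,\omega(da)\tag{A9}$$
is nonnegative on the model and zero on the support. As in Lemma 1, Jensen's inequality shows that $\omega$ gives mass at most $e^{1/2}$ to each unit interval. All constants in this section are absolute.

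**Each segment carries mass at a moderate distance.** Put $\tau=\sqrt{2\log m}$ and $t=3\tau/2$. Then $t\le\sqrt N$. At $\theta=te_1$, split the sum in (A9) into its first term $T_1$ and the remainder
$$T_2=e^{-tZ_1-t^2/2}\sum_{i\ge2}W_i,\qquad W_i=\int e^{aZ_i-a^2/2}\,\omega(da)\le Ce^{Z_i^2/2}.$$
Since $\mathbb EW_i^{3/4}\le C$, subadditivity and Jensen's inequality give $\mathbb E(\sum_{i\ge2}W_i)^{1/4}\le Cm^{1/3}$. By independence,
$$\mathbb ET_2^{1/4}\le Cm^{1/3}e^{-3t^2/32}=Cm^{1/3-27/64}\longrightarrow0.$$
On the other hand, $u(te_1)\ge0$ implies $\mathbb ET_1^{1/4}+\mathbb ET_2^{1/4}\ge1$. Hence $\mathbb ET_1^{1/4}\ge\frac34$ for large $m$.

A unit interval at distance $j$ from $t$ contributes at most $Ce^{(j+1)|Z_1|-j^2/2}$ to $T_1$. The expected fourth root of this bound is at most $Ce^{(j+1)^2/32-j^2/8}$, which is summable in $j$. So for some absolute $r$, the part of $T_1$ from $|a-t|>r$ has expected fourth root at most $\frac14$. The remaining part has expectation $\omega([t-r,t+r])$. Jensen's inequality now yields
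$$\omega([t-r,t+r])\ge\tfrac1{16}.$$

**This mass excludes the origin.** Let $Z_*=\max_iZ_i$. Both $\mathbb EZ_*$ and $\mathbb E|Z_*|$ equal $(1+o(1))\tau$ as $m\to\infty$. Keeping only the segment that attains this maximum in (A9), we obtain
$$u(0)\ge-\log16+t\,\mathbb EZ_*-r\,\mathbb E|Z_*|-\tfrac12(t+r)^2=\big(\tfrac34+o(1)\big)\log m,$$
uniformly in $N\ge5\log m$.

Equation (A9) can also be written as
$$u(\theta)+\tfrac12|\theta|^2=\mathbb E\log\sum_i\int e^{a(\theta_i+Z_i)-a^2/2}\,\omega(da).$$
The right side is nondecreasing in each coordinate of $\theta$. Thus $u(\theta)\ge u(0)-|\theta|^2/2$ on the model. For large $m$, this is strictly positive whenever $|\theta|\le\sqrt{\log m}$. No such point is in the support.

**The penalty.** If every coordinate of $\bar x$ is at most $-\beta$, the maximum-likelihood point is the origin. Relative to it, a support point $ae_i/\sqrt N$ has likelihood ratio
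$$e^{\sqrt N\,a\bar x_i-a^2/2}\le e^{-\beta\sqrt{N\log m}}.$$
Averaging over $\pi_N$ gives the stated bound. For the uniform prior, the ratio of evidence to maximum likelihood is
$$\frac1m\sum_i\int_0^1e^{N(t\bar x_i-t^2/2)}\,dt\sim\frac1{mN}\sum_i\frac1{|\bar x_i|},$$
which gives the penalty $\log N+O(1)$. ∎
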